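\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Smoothing the traffic equilibrium constraint in bilevel optimization: an impossibility theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

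\begin{document}
\maketitle

\begin{abstract}
Gradient methods for network design and pricing often replace the Wardrop equilibrium by a smooth model, such as the entropy-regularized equilibrium, and then minimize locally. We prove that no smooth monotone model of route choice makes this procedure reliable, unless the polytope of link flows is simple. For every other polytope there is one design problem, with affine costs and four variables, whose true objective has a uniform descent direction at every point, and in which \emph{every} sufficiently accurate model has a local minimizer. This survives perturbation of the data and covers entropy, probit, barriers and any other convex regularizer with a smooth response. A single two-way city block is enough to trigger it, and the acyclic networks with one origin and one destination that escape it are characterized exactly. We also give a convex toll problem on which entropy-regularized gradient descent is trapped under any annealing schedule. The main proof rests on a rigidity property of monotone sets near a non-simplicial corner.
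\end{abstract}

\section{Introduction.}
A planner who sets tolls, capacities or signal timings must anticipate how travelers respond. When the response is a Wardrop equilibrium, the planner faces a bilevel optimization problem with traffic equilibrium constraints,
\begin{subequations}\label{eq:botec}
\begin{align}
\min_{y\in\cY}\ \ &F(y)=f(x^*(y),y)\\
\text{s.t.}\ \ &x^*(y)\in P,\qquad \ip{c(x^*(y),y)}{x-x^*(y)}\ge0\quad\forall x\in P,
\end{align}
\end{subequations}
where $y$ is the design, $P$ is the polytope of feasible link flows and $c$ is the vector of link costs. The function $F$ has kinks where routes enter or leave use. A standard remedy is to smooth the lower level. Davis \cite{Davis} computes locally optimal designs under the logit equilibrium, which is the entropic regularization of the Wardrop equilibrium (Fisk \cite{Fisk}). Goyal and Lamperski \cite{GL} differentiate through mirror descent on the entropic lower level and prove a non-asymptotic rate of convergence to a stationary point of the regularized objective. Hong and Grigas \cite{HG} obtain rates for a logarithmic barrier.

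These guarantees concern the smoothed objective. That objective converges to $F$ locally uniformly, but the algorithms are local, and uniform convergence does not prevent new local minimizers. Fukushima and Pang \cite{FP99} show that second-order stationary points of a smoothed complementarity program converge to B-stationary points, under a linear independence constraint qualification and a nondegeneracy condition. Scholtes and St\"ohr \cite{SS} show that this qualification is generic when the constraints are perturbed. In a traffic model, however, the link--route incidence is fixed by the map.

Recent guarantees for the unregularized objective use other devices. Masiha et al.\ \cite{MEKT} reach Goldstein stationary points by a zeroth-order method. Solla and Royset \cite{SR} combine a piecewise smooth regularization with gradient sampling. Tian et al.\ \cite{TSG} perturb the lower-level value function and prove gradient consistency under strict complementarity. This leaves open whether the entropic regularization in \cite{GL} is harmless for local optimization and, if it is not, whether a better regularizer would be. We answer both questions in the negative. To our knowledge, no earlier result rules out all regularizers at once.

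\subsection{Our contributions.}
\begin{enumerate}
\item We prove that if $P$ is not simple, then a single, structurally stable design problem produces a spurious local minimizer in every sufficiently accurate smooth monotone model (Theorem \ref{thm:main}). The model may be chosen after seeing the problem. The hypothesis on $P$ is sharp (Theorem \ref{thm:simple}).
\item We translate the hypothesis into network topology. It holds whenever the network has a two-way cycle with crossing demand, as the Sioux Falls network does (Corollary \ref{cor:ring}). In an acyclic network with one origin--destination (OD) pair, it holds exactly when a merge followed by a split can be bypassed (Corollary \ref{cor:dag}).
\item For the entropy itself we prove a stronger failure. On a four-link toll problem in which $F$ is convex, the algorithm of \cite{GL} stays a fixed distance from the only stationary point, even if the regularization is driven to zero (Theorem \ref{thm:trap}).
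\end{enumerate}

\subsection{Outline.}
Section \ref{sec:setup} defines the class of smooth models. Section \ref{sec:main} states the main results, and Section \ref{sec:appl} applies them to networks. Section \ref{sec:proofs} proves Theorem \ref{thm:main}. The appendices contain the other proofs.

\section{Problem setup.}\label{sec:setup}
The network has $m$ links. Each population $i$ has a positive demand and a finite set of routes, and $h_i$ is its vector of route shares. The link flow is $x=\Delta h$, where $\Delta$ is the demand-weighted incidence matrix and $h$ ranges over a product of simplices $\mathcal H$. Thus $P=\Delta\mathcal H\subset\R^m$. Theorems \ref{thm:main} and \ref{thm:simple} use only that $P$ is a polytope.

\subsection{Assumptions.}
\begin{assumption}\label{as:data}
The set $\cY$ is open, $f$ and $c$ are $C^\infty$ near $P\times\cY$, and $\ip{c(x,y)-c(x',y)}{x-x'}>0$ for all $y\in\cY$ and all distinct $x,x'\in P$.
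\end{assumption}

This allows the usual quartic travel times. We describe a model of route choice by the flow that it assigns to each vector $t$ of link costs.

\begin{definition}
A \emph{smooth loading} is a $C^1$ map $L:\R^m\to P$ such that
\begin{equation}\label{eq:law}
\ip{L(t)-L(t')}{t-t'}\le0\qquad\forall t,t'.
\end{equation}
It is \emph{$\delta$-accurate} if $\ip{t}{L(t)}\le\min_{x\in P}\ip tx+\delta$ for all $t$. Its equilibrium $x_L(y)$ is the solution of $x=L(c(x,y))$, and $F_L(y)=f(x_L(y),y)$.
\end{definition}

The equilibrium exists by Brouwer's theorem and is unique by \eqref{eq:law} and Assumption \ref{as:data}. Condition \eqref{eq:law} is the law of demand. It holds whenever $L(t)$ minimizes $\ip tx$ plus a fixed regularizer of link or route flows, and it is preserved by averaging over additive noise in $t$. The logarithmic barrier and the probit model are therefore included. So is the \emph{logit loading}
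\[
L_\eta(t)=\Delta\,\argmin_{h\in\mathcal H}\Big\{\ip{t}{\Delta h}+\eta\sum_{i,j}h_{ij}\ln h_{ij}\Big\},
\]
which is $O(\eta)$-accurate and whose equilibrium is the regularized lower-level solution of \cite{GL}.

\begin{definition}
A \emph{smoothing} is a family $(L_\eta)_{\eta>0}$ of $\delta_\eta$-accurate smooth loadings with $\delta_\eta\to0$ as $\eta\to0$. Write $F_\eta=F_{L_\eta}$. The smoothing is \emph{faithful} for $(c,f)$ if the local minimizers of $F$ are exactly the limits in $\cY$ of local minimizers of $F_\eta$ along sequences $\eta\to0$. It is \emph{generically faithful} if, for every problem satisfying Assumption \ref{as:data}, it is faithful for $(c+\theta,f+\chi)$ for almost every $\theta\in\R^m$ and, given $\theta$, almost every linear function $\chi(x,y)$.
\end{definition}

If $y_\eta\to y$, every cluster point of $x_{L_\eta}(y_\eta)$ solves the variational inequality in \eqref{eq:botec}. Hence $F_\eta\to F$ locally uniformly for every smoothing.

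\subsection{Notation.}
The Euclidean norm is $|\cdot|$, the projection onto a closed convex set $S$ is $\Pi_S$, and $\B$ is the closed unit ball of $\R^3$. The dual of a cone $K$ is $K^*=\{a:\ip av\ge0\ \forall v\in K\}$. A polytope is \emph{simple} if the edge directions at each vertex are linearly independent. Equivalently, within its affine hull, the facets through any point have independent normals. A \emph{limit direction} of a sequence $p_n$ with $|p_n|\to\infty$ is a cluster point of $p_n/|p_n|$.

\section{Main results.}\label{sec:main}
\subsection{Impossibility.}
\begin{theorem}\label{thm:main}
Suppose that $P$ is not simple. There exist a bounded open convex set $\cY\subset\R^4$, a compact set $\cY_0\subset\cY$, link costs $c_a(x,y)=x_a+b_a(y)$ with $b_a$ affine, a smooth objective $f$ that is affine in $x$, and $\epsilon>0$ with the following property. Replace $c$ by $c+\theta$ and $f$ by $f+\chi$, where $\theta(x)$ and $\chi(x,y)$ are any smooth functions whose values and first derivatives are bounded by $\epsilon$. Then:
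\begin{enumerate}
\item[(a)] at every $y\in\cY$ there is a unit vector $d$ such that $F(y+sd)\le F(y)-\epsilon s$ for all small $s>0$;
\item[(b)] for every $\epsilon$-accurate smooth loading $L$, the function $F_L$ has a local minimizer in $\cY_0$.
\end{enumerate}
\end{theorem}

The problem is fixed before the loading. Reducing $\eta$, changing the regularizer and slightly perturbing the data all leave a local minimizer at which the true objective falls at rate at least $\epsilon$.

\subsection{The exceptional polytopes.}
Write $P=\{x\in\operatorname{aff}P:s_i(x)\ge0,\ i\in I\}$, with one affine function $s_i$ for each facet. The \emph{facet entropy} defines the smoothing
\begin{equation}\label{eq:facet}
L_\eta(t)=\argmin_{x\in P}\Big\{\ip tx+\eta\sum_{i\in I}\big(s_i(x)\ln s_i(x)-s_i(x)\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:simple}
A generically faithful smoothing exists if and only if $P$ is simple. In that case \eqref{eq:facet} is one.
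\end{theorem}

Necessity follows from Theorem \ref{thm:main}. Sufficiency adapts the arguments of \cite{FP99,SS} and is included to show that Theorem \ref{thm:main} is sharp.

\begin{remark}
The constant $\epsilon$ comes from a compactness argument and is not explicit. The limit points in Theorem \ref{thm:main} may still be Clarke stationary; Theorem \ref{thm:trap} excludes even this for the entropy. Surrogates that do not come from a monotone loading, such as that of \cite{TSG}, are not covered.
\end{remark}

\section{Example applications.}\label{sec:appl}
\subsection{Two-way road networks.}
\begin{corollary}\label{cor:ring}
Let every simple path be an admissible route. Suppose that a cycle of two-way roads passes through nodes $1,2,3,4$ in this order, and that the OD pairs $(1,3)$, $(3,1)$, $(2,4)$ and $(4,2)$ have positive demand. Then, whatever the other roads and demands are, the conclusion of Theorem \ref{thm:main} holds with positive link costs.
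\end{corollary}

Thus the obstruction persists when the demand matrix is perturbed. In the Sioux Falls network, the block with nodes $10,11,14,15$ is such a cycle.

\subsection{One origin and one destination.}
Consider an acyclic network with one OD pair, in which all paths between the pair are routes and every link lies on a route. A \emph{merge} is a node with at least two incoming links, and a \emph{split} is a node with at least two outgoing links. A \emph{bypassed interchange} is a directed path from a merge to a split, possibly a single node, such that some route avoids all of its nodes.

\begin{corollary}\label{cor:dag}
If there is no bypassed interchange, the logit smoothing is generically faithful. If there is one, the conclusion of Theorem \ref{thm:main} holds with positive link costs.
\end{corollary}

On these networks, either the entropy works or no smoothing does. Parallel links, the Braess network and their series compositions are of the first kind. Two pairs of parallel links in series, together with one direct link, form a five-link network of the second kind. The underlying geometric statement is a network form of the theorem of Kaibel and Wolff \cite{KW} that simple $0/1$-polytopes are products of simplices.

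\subsection{A convex toll problem that traps the entropic method.}
Links $1,2$ are parallel and are followed by parallel links $3,4$. As in \cite{GL}, each population has a prescribed route set. There are three populations of unit demand, with routes
\[
\{1,3\},\{2,4\};\qquad \{1,4\},\{2,3\};\qquad \{1\},\{2\}.
\]
For $y\in\cC=[-\frac12,\frac12]^2$ and $A=10^5$ (a value we have not optimized), let
\begin{gather*}
c_1=\frac{x_1}4,\qquad c_2=\frac{x_2+3}4+\frac{y_1+y_2}2,\qquad c_3=\frac{x_3}4+1,\qquad c_4=\frac{x_4}4+1+\frac{y_1-y_2}2,\\
f(x,y)=A(x_2+x_4-1+y_1)+y_2 .
\end{gather*}

\begin{theorem}\label{thm:trap}
In this problem $F(y)=A|y_1|+y_2$, whose only stationary point on $\cC$ is its minimizer $(0,-\frac12)$. Let $F_\eta$ be the logit objective, let $\frac1{200}\ge\eta_0\ge\eta_1\ge\dots>0$, and let
\[
y^{k+1}=\Pi_\cC(y^k-\beta_kg^k),\qquad |g^k-\nabla F_{\eta_k}(y^k)|\le1,\qquad 0<\beta_k\le\frac{\eta_k}{4A}.
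\]
If $y^0\in\cC$ and $y_2^0\ge\frac1{10}$, then $y_2^k>0$, and hence $F(y^k)>\min_\cC F+\frac12$, for all $k$.
\end{theorem}

Algorithm 1 of \cite{GL} has this form when $\eta\le\frac1{200}$. Its prescribed step sizes are exponentially small in $1/\eta$, and its gradient error is below $1$ once the inner loop is long enough \cite[Lemmas 1 and 8]{GL}. Here $P$ is a hexagon, which is simple, so this failure is specific to the route entropy.

\section{Proofs.}\label{sec:proofs}
Section \ref{sec:local} states a three-dimensional result, Proposition \ref{prop:core}, which we prove by contradiction. In Section \ref{sec:blow} we magnify a sequence of counterexamples at the scale on which they round off the corner. In Sections \ref{sec:valley} and \ref{sec:rigid} we show that the limit must have a sharp corner after all. Section \ref{sec:final} deduces Theorem \ref{thm:main}. We use Minty's parametrization of monotone sets \cite{Minty}. The question is related in spirit to the smoothing of tight polyhedral surfaces \cite{KP}.

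\subsection{The local model.}\label{sec:local}
Let $K\subset\R^3$ be a pointed polyhedral cone with nonempty interior and $k\ge4$ extreme rays. Let $v_1,\dots,v_k$ be their unit generators in cyclic order, with indices modulo $k$. Number the unit generators $w_i$ of $K^*$ so that $\ip{w_i}{v_j}=0$ for $j\in\{i,i+1\}$ and $\ip{w_i}{v_j}>0$ otherwise.

Points of $\R^6$ are written $p=(x,r)$, for flow and reduced cost. Linear functionals are written $\ell=(a,u)$, with $\ell(p)=\ip ax+\ip ur$. Put
\[
\cK=K\times K^*,\qquad \cN=K^*\times K,\qquad \Lambda=\{(x,r)\in\cK:\ip xr=0\}.
\]
Then $\cN$ is the dual cone of $\cK$, and $\Lambda$ is a finite union of polyhedral cones. By Moreau's decomposition, $z\mapsto(\Pi_Kz,\Pi_Kz-z)$ maps $\R^3$ bijectively onto $\Lambda$, with inverse $z=x-r$. Define $F_\ell(z)=\ell(\Pi_Kz,\Pi_Kz-z)$. Let $\cD$ be the set of $\ell\notin\cN$ that are nonzero on every generator $(v_i,0)$ and $(0,w_i)$ of $\cK$. Its closure is the complement of $\intr\cN$.

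\begin{lemma}\label{lem:descent}
For each $\ell\in\cD$ there is $\gamma_\ell>0$ such that every $z$ admits a unit vector $d$ with $F_\ell(z+sd)\le F_\ell(z)-\gamma_\ell s$ for all small $s>0$.
\end{lemma}
\begin{proof}
Let $\gamma_\ell$ be the least absolute value of $\ell$ on the generators, and let $(x,r)\in\Lambda$ correspond to $z$. If $x\ne0$, choose $v_i$ in the smallest face of $K$ containing $x$. Then $(x\pm sv_i,r)\in\Lambda$ for small $s$, and one sign gives the decrease. The case $r\ne0$ is symmetric. At the origin, follow a generator on which $\ell$ is negative.
\end{proof}

\begin{proposition}\label{prop:core}
There are $\ell_1,\dots,\ell_N\in\cD$ and $\gamma>0$ with the following property. Let $J:\B\to\R^3$ be differentiable in $\intr\B$, and suppose that for all $z,z'\in\B$,
\begin{equation}\label{eq:J}
|J(z)-\Pi_Kz|\le\gamma,\qquad \ip{J(z)-J(z')}{J(z)-J(z')-z+z'}\le\gamma|z-z'|^2 .
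\end{equation}
Then there is an index $i$ such that, for every $\gamma$-Lipschitz function $e:\B\to\R$, the function $z\mapsto\ell_i(J(z),J(z)-z)+e(z)$ has a local minimizer in $\intr\B$.
\end{proposition}

The proof uses $2k$ \emph{test triples} $(\ell,\tau,V)$, each consisting of two functionals and a generator of $\cK$:
\begin{align*}
\ell&=(w_{i-1}+w_i,\ v_{i+2}),&\tau(p)&=\ip{v_i}{x-r},&V&=(v_i,0);\\
\ell&=(w_{i+2},\ v_i+v_{i+1}),&\tau(p)&=\ip{w_i}{r-x},&V&=(0,w_i).
\end{align*}
Exchanging $(x,K)$ with $(r,K^*)$ exchanges the two families and preserves every property used below. We therefore argue with the \emph{first triple}, in which $\ell=(w_k+w_1,v_3)$ and $V=(v_1,0)$. For this triple,
\begin{equation}\label{eq:zero}
\cK\cap\{\ell=0\}=\R_+v_1\times\cone(w_2,w_3).
\end{equation}
Since $k\ge4$, both $\ip{v_1}{w_2}$ and $\ip{v_1}{w_3}$ are positive. So the zeros of $\ell$ in $\Lambda\setminus\{0\}$ lie either on $\R_+V$, where $\tau>0$, or in $\{0\}\times\cone(w_2,w_3)$, where $\tau<0$. In particular,
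\begin{equation}\label{eq:pos}
\ell>0\quad\text{on }(\Lambda\cap\{\tau\ge0\})\setminus\R_+V .
\end{equation}

\subsection{Blow-up.}\label{sec:blow}
\begin{lemma}\label{lem:blow}
Suppose that Proposition \ref{prop:core} is false. Then there are a closed cone $\Lambda'\supset\Lambda$, a nonempty closed set $M\subset\R^6$, and compact sets $M_n$, each with a distinguished subset called its rim, such that:
\begin{enumerate}
\item[(B1)] $M_n\to M$ in the Painlev\'e--Kuratowski sense, and $\ip{x-x'}{r-r'}\le0$ for all $(x,r),(x',r')\in M$.
\item[(B2)] Limit directions of sequences $p_n\in M_n\cup M$ lie in $\Lambda'$. If $p_n$ lies on the rim of $M_n$, then $|p_n|\to\infty$ and the limit directions lie in $\Lambda$.
\item[(B3)] For each test triple, $\ell>0$ on $(\Lambda'\cap\{\tau=0\})\setminus\{0\}$.
\item[(B4)] For each $\ell\notin\intr\cN$ there are continuous functions $\Phi_n:M_n\to\R$, with no local minimizer off the rim, such that $|\Phi_n(p)-\ell(p)|\le o(1)|p|$ uniformly on $M_n$.
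\item[(B5)] No $p_0\in M$ satisfies $M\subset p_0+\cK$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $g_1,\dots,g_{2k}\in\intr\cN$ close to the $2k$ generators of $\cN$, and put
\[
\Lambda'=\{p:\ g_j(p)\ge0\ \forall j,\ \ \ip xr\le0\}.
\]
With the exact generators this set would be $\Lambda$. By \eqref{eq:pos} and compactness of the unit sphere, a close enough choice gives (B3). We may also assume that the $g_j$ span $\R^6$.

Let $(\ell_i)$ be a dense sequence in $\cD$. For each $n$, the proposition fails for $\ell_1,\dots,\ell_n$ and $\gamma=1/n$. This gives a map $J_n$ and, for each $i\le n$, a $\frac1n$-Lipschitz function $e_{n,i}$ for which there is no interior local minimizer. By \eqref{eq:J}, $J_n$ is $2$-Lipschitz. Let
\[
\Gamma_n=\{(J_n(z),J_n(z)-z):z\in\B\},
\]
and call the part with $|z|=1$ its rim. Let $p_{n,j}$ minimize $g_j$ on $\Gamma_n$. The origin is the only minimizer of $g_j$ on $\Lambda$, so $p_{n,j}\to0$. Hence $\rho_n=\max_j|p_{n,j}-p_{n,1}|\to0$.

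For large $n$ we have $\rho_n>0$. Otherwise all the functions $g_j(J_n(z),J_n(z)-z)$ would have zero derivative at one interior point, which forces both $J_n'=0$ and $J_n'=I$ there. This is the only use of differentiability.

Put $M_n=(\Gamma_n-p_{n,1})/\rho_n$, with the corresponding rim. These sets contain $0$ and are uniformly Lipschitz graphs, in the variable $x-r$, over balls that exhaust $\R^3$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a Lipschitz graph $M$. On $M_n$ we have
\[
\ip{x-x'}{r-r'}\le\tfrac2n|p-p'|^2,\qquad g_j(p)\ge-|g_j|.
\]
These inequalities give (B1) and, with $p'=0$, the first part of (B2). The second part holds because $p_{n,1}\to0$ and the rim of $\Gamma_n$ approaches $\Lambda\cap\{|x-r|=1\}$. For (B4), choose $i_n\le n$ with $\ell_{i_n}\to\ell$. Transfer $\ell_{i_n}+e_{n,i_n}$ from $\Gamma_n$ to $M_n$, subtract its value at $0$, and divide by $\rho_n$.

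Along a further subsequence, $(p_{n,j}-p_{n,1})/\rho_n$ converges to a minimizer $q_j$ of $g_j$ on $M$, with $q_1=0$ and $\max_j|q_j|=1$. A point $p_0$ as in (B5) would be the only minimizer of every $g_j$, which is impossible.
\end{proof}

\subsection{Valleys.}\label{sec:valley}
Let $M$ be as in Lemma \ref{lem:blow}. The absence of local minimizers lets us move through $M$ without climbing.

\begin{lemma}\label{lem:sweep}
Let $\ell$ and $\tau$ be linear functionals such that
\begin{enumerate}
\item[(i)] $\ell>0$ on $(\Lambda'\cap\{\tau=0\})\setminus\{0\}$;
\item[(ii)] $\ell\ge0$ on $\Lambda\cap\{\tau\ge0\}$;
\item[(iii)] $\ell+\delta\tau\notin\cN$ for every $\delta>0$.
\end{enumerate}
Then for every $p\in M$ and $t<\tau(p)$, the minimum of $\ell$ on $M\cap\{\tau=t\}$ exists and is at most $\ell(p)$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $\Phi_n$ from (B4) for $\ell+\delta\tau$. Choose $p_n\in M_n$ with $p_n\to p$. For large $n$, let $p_n'$ minimize $\Phi_n$ on $M_n\cap\{\tau\ge t\}$. Then $\Phi_n(p_n')\le\Phi_n(p_n)\to(\ell+\delta\tau)(p)$.

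If $p_n'$ were on the rim infinitely often, a limit direction $d\in\Lambda$ would satisfy $\tau(d)\ge0$ and $(\ell+\delta\tau)(d)\le0$. By (ii), $\tau(d)=\ell(d)=0$, contrary to (i). Since $\Phi_n$ has no local minimizer off the rim, it follows that $\tau(p_n')=t$ for large $n$.

If $(p_n')$ were unbounded, a limit direction $d\in\Lambda'$ would satisfy $\tau(d)=0$ and $\ell(d)\le0$, again contrary to (i). So a cluster point $p'\in M$ has $\tau(p')=t$ and $\ell(p')\le\ell(p)+\delta(\tau(p)-t)$. By (i) and (B2), $\ell$ has compact sublevel sets on $M\cap\{\tau=t\}$. Its minimum therefore exists, and we let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:valley}
For each test triple and each $t\in\R$, there is a global minimizer $p(t)$ of $\ell$ on $M$ with $\tau(p(t))=t$. Moreover, $p(t)=tV+O(1)$ as $t\to+\infty$.
\end{lemma}
\begin{proof}
Take the first triple, and put $W_j=(0,w_j)$. Lemma \ref{lem:sweep} applies to $(\ell,\tau)$ because $(\ell+\delta\tau)(W_2)<0$. It applies to $(\ell,-\tau)$ because $(\ell-\delta\tau)(V)<0$. In both cases (i) is (B3), and (ii) holds because $\ell\in\cN$. So the minimum of $\ell$ on any level set of $\tau$ in $M$ is at most $\ell(p)$ for every $p\in M$. This proves the first claim.

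Now let $e$ be a small linear functional that vanishes on $V$ and on at least one of $W_2,W_3$. The pair $(\ell+e,\tau)$ still satisfies (i) and (iii). It also satisfies (ii). Indeed, $\Lambda\cap\{\tau\ge0\}$ is a finite union of finitely generated cones, and by \eqref{eq:pos} each generator either is a multiple of $V$ or has $\ell>0$. Hence, for $t>0$,
\[
(\ell+e)(p(t))\ge\min_{M\cap\{\tau=0\}}(\ell+e).
\]
Since $\ell(p(t))$ is constant, $e(p(t))$ is bounded below. Replacing $e$ by $-e$ bounds it above. The vectors $V,W_2,W_3$ are independent, so such functionals $e$ span the annihilator of $V$. Thus $p(t)$ is bounded modulo $V$, and $\tau(V)=1$ gives the second claim.
\end{proof}

\subsection{Rigidity.}\label{sec:rigid}
Define $\phi(a,u)=\inf_{(x,r)\in M}\{\ip ax+\ip ur\}$. This function is positively homogeneous, superadditive and upper semicontinuous.

\begin{lemma}\label{lem:inv}
The function $\phi$ is finite and continuous on $\cN$. After a translation of $M$, we have $M\subset\cK$ and $\phi(a,0)=\phi(0,u)=0$. Moreover, for $a,a'\in K^*$ and $u,u'\in K$,
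\begin{align}
\phi(a,u)&=\phi(a,u')&&\text{if }u-u'\in\operatorname{span}\{v_i:\ip a{v_i}=0\},\label{eq:inv1}\\
\phi(a,u)&=\phi(a',u)&&\text{if }a-a'\in\operatorname{span}\{w_i:\ip{w_i}u=0\}.\label{eq:inv2}
\end{align}
\end{lemma}
\begin{proof}
Consider any sequence $(x_j,r_j)=(t_jv_1,0)+O(1)$ in $M$ with $t_j\to\infty$. One exists by Lemma \ref{lem:valley}. For fixed $(x,r)\in M$, property (B1) gives $t_j\ip{v_1}{r_j-r}\le O(1)$. Hence $\limsup_j\ip{v_1}{r_j}\le\ip{v_1}r$, and so
\begin{equation}\label{eq:limit}
\lim_j\ip{v_1}{r_j}=\phi(0,v_1).
\end{equation}
In particular, $\phi(0,v_1)$ is finite. By symmetry and superadditivity, $\phi$ is finite on $\cN$. A closed concave function that is finite on a polyhedron is continuous relative to it \cite[Theorems 10.2 and 20.5]{Rock}, so $\phi$ is continuous on $\cN$.

Next let $\ell=(a,u)$, where $a$ is a strictly positive combination of $w_k,w_1$ and $u$ is a strictly positive combination of all the $v_i$. Then $\ell\notin\intr\cN$. Fix $p\in M$ and $R>|p|$. For large $n$, the ball of radius $R$ misses the rim of $M_n$. By (B4), the minimum of $\Phi_n$ in this ball is attained on its boundary. In the limit we obtain $p_R=(x_R,r_R)\in M$ with $|p_R|=R$ and $\ell(p_R)\le\ell(p)$.

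Each generator of $\cN$ is bounded below on $M$. So $\ip{w_k}{x_R}$, $\ip{w_1}{x_R}$ and all $\ip{v_i}{r_R}$ stay bounded as $R\to\infty$, while $\ip{w_2}{x_R}$ stays bounded below. Thus $p_R=(t_Rv_1,0)+O(1)$ with $t_R\to+\infty$. By \eqref{eq:limit},
\[
\phi(a,u+\lambda v_1)\le\ell(p)+\lambda\phi(0,v_1)\qquad(\lambda\ge0).
\]
Take the infimum over $p$, and use superadditivity for the reverse inequality. By continuity and symmetry,
\begin{equation}\label{eq:add}
\phi(a,u+\lambda v_i)=\phi(a,u)+\lambda\phi(0,v_i)\quad\text{for }(a,u)\in\cN,\ \ip a{v_i}=0,\ \lambda\ge0 .
\end{equation}
With $a=0$, this shows that $\phi(0,\cdot)$ is additive on $K$. Hence $\phi(0,u)=\ip u{r_0}$ for some $r_0$. Likewise $\phi(a,0)=\ip a{x_0}$ on $K^*$. Translate $M$ by $-(x_0,r_0)$. Both functions become zero, which implies $M\subset\cK$.

Finally, if $u-u'$ is as in \eqref{eq:inv1}, we can make $u$ and $u'$ equal by adding to each a nonnegative combination of the $v_i$ orthogonal to $a$. So \eqref{eq:add} gives \eqref{eq:inv1}, and \eqref{eq:inv2} is symmetric.
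\end{proof}

We keep this translation. It preserves (B5), the inequality in (B1), and the first claim of Lemma \ref{lem:valley}.

\begin{lemma}\label{lem:vanish}
For each test triple, $\phi(\ell)=0$.
\end{lemma}
\begin{proof}
The vectors $w_2,w_3$ span $v_3^\perp$. So \eqref{eq:inv2} gives $\phi(a,v_3)=\psi(\ip a{v_3})$ on $K^*$ for some function $\psi\ge0$. It suffices to show that $\psi=0$.

Since $k\ge4$, we can scale $w_1$ and $w_k$ to vectors $a_1$ and $a_2$ with $\ip{a_j}{v_3}=1$. Write $v_3=\nu v_1+\mu v_2+\mu'v_k$. Pairing with $w_k$ and $w_1$ shows that $\mu,\mu'>0$. For $s>0$, superadditivity and three uses of \eqref{eq:inv1} give
\begin{align*}
\psi(2s)=\phi(sa_1+sa_2,\ v_3)&=\phi(sa_1+sa_2,\ \mu'v_k+\mu v_2)\\
&\ge\phi(sa_1,\mu'v_k)+\phi(sa_2,\mu v_2)\\
&=\phi(sa_1,v_3)+\phi(sa_2,v_3)=2\psi(s).
\end{align*}
By homogeneity and continuity, as $j\to\infty$,
\[
0\le\frac{\psi(s)}s\le\frac{\psi(2^js)}{2^js}=\phi\Big(a_1,\frac{v_3}{2^js}\Big)\longrightarrow\phi(a_1,0)=0.\qedhere
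\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Suppose that it is false, and let $M\subset\cK$ be as above. Apply Lemmas \ref{lem:valley} and \ref{lem:vanish} to the first triple with $t=0$. By \eqref{eq:zero}, $M$ contains a point $(sv_1,r)$ with $r\in\cone(w_2,w_3)$ and $s=\ip{v_1}r$.

Apply the same lemmas to the triple with $V=(0,w_1)$. For every $t$, the set $M$ contains a point $(x',s'w_1)$ with $x'\in\cone(v_3,v_4)$ and $s'=t+\ip{w_1}{x'}\ge t$. Since $\ip{v_1}{w_1}=0$, property (B1) gives
\[
0\ge\ip{sv_1-x'}{r-s'w_1}=s^2+\ip{x'}{s'w_1-r}.
\]
The vector $w_1$ has positive inner product with $v_3$ and $v_4$, so the last term is nonnegative for large $t$. Hence $s=0$, and therefore $r=0$. Thus $0\in M\subset\cK$, which contradicts (B5).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}\label{sec:final}
\emph{Choice of a corner.} For nonempty faces $G\subset Q$ of $P$, let $X_G\subset X_Q$ be their direction spaces and put $X=X_Q\cap X_G^\perp$. At a relative interior point $\bar x$ of $G$, the tangent cone of $Q$ is $X_G\oplus K$. Here $K\subset X$ is a pointed cone whose faces correspond to the faces between $G$ and $Q$.

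Since $P$ is not simple, some such $K$ is not simplicial. Choose one of least dimension. All facets and vertex figures of its cross-section are simplices. A polytope that is both simplicial and simple is a simplex or a polygon \cite[\S12]{Bron}. So $\dim X=3$ and $K$ has at least four extreme rays. Identify $X$ with $\R^3$, and take $\ell_1,\dots,\ell_N$ and $\gamma$ from Proposition \ref{prop:core}.

Choose $\bar t$ such that $Q$ is the set of minimizers of $\ip{\bar t}{\cdot}$ on $P$. The projection onto a polyhedron agrees locally with the projection onto its critical cone \cite[Theorem 4.1.1]{FP03}. Hence there is $\varrho>0$ such that
\begin{equation}\label{eq:proj}
\Pi_P(\bar x-\bar t+d)=\bar x+\Pi_{X_G\oplus K}(d)\qquad(|d|\le3\varrho).
\end{equation}

\emph{The design problem.} The design is $y=(z,\omega)\in X\times\R$, and
\[
\cY=\{|z|<2\varrho\}\times(\tfrac12,N+\tfrac12),\qquad \cY_0=\{|z|\le\varrho\}\times[\tfrac34,N+\tfrac14].
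\]
Choose a smooth path of functionals $\ell_\omega$ that equals $\ell_i$ on $[i-\frac14,i+\frac58]$ and equals $\ell_1$ for $\omega\le1$. With $T(x)=\Pi_X(x-\bar x)$, put
\[
c(x,y)=\bar t+x-\bar x-z,\qquad f(x,y)=\ell_\omega\big(T(x),T(x)-z\big)+A\sin^2(\pi\omega).
\]
Take $A\ge1$ so large that $\partial_\omega f\le-1$ on $P\times\cY$ whenever $\omega$ lies in a transition interval $[i+\frac58,i+\frac34]$. Add $\theta$ and $\chi$ as in the theorem, with $\epsilon\le\min\{\varrho,\frac12\}$.

Neither $x^*$ nor $x_L$ depends on $\omega$. For either map, its values $x,x'$ at $z,z'$ satisfy $\ip{x-x'}{x-x'-z+z'+\theta(x)-\theta(x')}\le0$. Therefore
\begin{equation}\label{eq:firm}
(1-\epsilon)|x-x'|^2\le\ip{x-x'}{z-z'},\qquad |x-x'|\le2|z-z'|.
\end{equation}

\emph{Part (a).} In a transition interval, increase $\omega$. Elsewhere $\ell_\omega=\ell_i$ for some $i$. By \eqref{eq:proj}, $T(x^*(z))=\Pi_K\tilde z$, where $\tilde z=z-\Pi_X\theta(x^*(z))$. By \eqref{eq:firm}, $\tilde z-z$ is a $2\epsilon$-Lipschitz function of $z$. For a unit vector $d$ and small $s>0$, it follows that
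\[
F(z+sd,\omega)-F(z,\omega)\le F_{\ell_i}(\tilde z+sd)-F_{\ell_i}(\tilde z)+C\epsilon s,
\]
where $C$ depends only on $\ell_1,\dots,\ell_N$. Lemma \ref{lem:descent} gives (a) once $(C+1)\epsilon\le\min_i\gamma_{\ell_i}$.

\emph{Part (b).} The map $x_L$ is $C^1$ by the implicit function theorem. Indeed, if $v=L'(I+\theta')v$, then \eqref{eq:law} gives $\ip v{(I+\theta')v}\le0$, so $v=0$.

Let $x^0=\bar x+\Pi_Kz$ be the Wardrop equilibrium for $\theta=0$. Its variational inequality and the accuracy of $L$ give $|x_L-x^0|^2\le\epsilon+\epsilon|x_L-x^0|$. So $|x_L-x^0|\le2\sqrt\epsilon$. Together with \eqref{eq:firm}, this shows that $J(z)=T(x_L(\varrho z))/\varrho$ satisfies \eqref{eq:J} once $2\sqrt\epsilon\le\gamma\varrho$ and $4\epsilon\le\gamma$.

Let $i$ be the index given by Proposition \ref{prop:core}, and put
\[
e(z)=\min_{|\omega-i|\le1/4}\big\{A\sin^2(\pi\omega)+\chi(x_L(z),z,\omega)\big\}.
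\]
This function is $3\epsilon$-Lipschitz. For $\epsilon<\frac14$, the minimum is attained only at $|\omega-i|<\frac14$. After rescaling by $\varrho$, the proposition shows that
\[
z\longmapsto\min_{|\omega-i|\le1/4}F_L(z,\omega)=\ell_i\big(T(x_L(z)),T(x_L(z))-z\big)+e(z)
\]
has a local minimizer $z^*$ with $|z^*|<\varrho$. Together with a minimizing $\omega$, it is a local minimizer of $F_L$ in $\cY_0$. No restriction on $\epsilon$ involved $L$, $\theta$ or $\chi$. \qed

\appendix
\section*{Appendices.}

\section{Proof of Theorem \ref{thm:simple}.}
If $P$ is not simple, take the problem of Theorem \ref{thm:main} and any small $\theta$ and $\chi$. For every smoothing, local minimizers of $F_\eta$ accumulate in $\cY_0$, while $F$ has none. This proves necessity.

Now let $P$ be simple. Work in its affine hull, with $c$ projected onto the direction space. Put $E(x,y,\lambda)=c(x,y)+\theta-\sum_i\lambda_i\nabla s_i$. The Wardrop equilibrium is characterized by $E=0$ and $0\le s\perp\lambda\ge0$. The equilibrium of \eqref{eq:facet} is characterized by $E=0$ and $s_i=e^{-\lambda_i/\eta}$ for all $i$.

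\emph{Genericity.} Call $A\subset I$ admissible if its facets have a common point. The gradients $\nabla s_i$, $i\in A$, are then independent. For admissible $A$ and $B$, let
\[
Z_{A,B}=\{(x,y,\lambda):E=0,\ s_A=0,\ \lambda_{I\setminus B}=0\}.
\]
By Sard's theorem, for almost every $\theta$ the equations defining each $Z_{A,B}$ have independent gradients. On this manifold $\lambda$ is a smooth function of $(x,y)$, so $Z_{A,B}$ embeds in $(x,y)$-space. Apply Sard's theorem to the map $(p,n)\mapsto n-\nabla f(p)$ on its normal bundle. For almost every linear $\chi$, all critical points of $f+\chi$ on each $Z_{A,B}$ are nondegenerate. For almost every $\chi$ they also avoid every lower-dimensional $Z_{A',B'}\subset Z_{A,B}$, because the part of the bundle over such a submanifold has a null image. Fix such $\theta$ and $\chi$, and absorb $\chi$ into $f$.

\emph{Local coordinates.} Let $\bar p=(\bar x,\bar y,\bar\lambda)$ be a Wardrop equilibrium. Put $A=\{i:s_i(\bar x)=0\}$, $B=\{i:\bar\lambda_i>0\}$ and $D=A\setminus B$. Near $\bar p$, the manifold $\{E=0\}$ has coordinates $(s_A,\lambda_{I\setminus B},\zeta)$ centered at $\bar p$.

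The equations $s_i=e^{-\lambda_i/\eta}$ for $i\in B$ and $\lambda_i=-\eta\ln s_i$ for $i\notin A$ extend smoothly to $\eta=0$, where they read $s_B=0$ and $\lambda_{I\setminus A}=0$. Solving them turns $f$ into a function $f_\eta(s_D,\lambda_D,\zeta)$, with $f_\eta\to f_0$ in $C^2$. Let $\mu_i=\partial f_0/\partial s_i$ and $\nu_i=\partial f_0/\partial\lambda_i$ at the origin, for $i\in D$.

If $\partial_\zeta f_0(0)=0$, then $\bar p$ is critical on $Z_{A,B}$, so $\partial^2_\zeta f_0(0)$ is nonsingular. Also $\mu_i\nu_i\ne0$, because $\bar p$ is not critical on $Z_{A\setminus\{i\},B}$ or on $Z_{A,B\cup\{i\}}$. Consequently the conditions
\begin{equation}\label{eq:opt}
\partial_\zeta f_0(0)=0,\qquad \partial_\zeta^2f_0(0)\succeq0,\qquad \mu\ge0,\qquad \nu\ge0
\end{equation}
make the origin a strict local minimizer of $f_0$ on $\{s_D\ge0,\ \lambda_D\ge0\}$. The Wardrop flows and multipliers are continuous in $y$, so $\bar y$ is then a strict local minimizer of $F$.

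\emph{Faithfulness.} Every local minimizer of $F$ satisfies \eqref{eq:opt} and is therefore strict. By locally uniform convergence, it is a limit of local minimizers of $F_\eta$.

Conversely, let local minimizers of $F_\eta$ converge to $\bar y$. Their flows converge to $\bar x$. Their multipliers converge to $\bar\lambda$, since $\lambda_i\to0$ for $i\notin A$ and the remaining gradients are independent. Varying $\zeta$ gives the first two conditions in \eqref{eq:opt}. For $i\in D$, vary $\lambda_i$ along the curve $s_i=e^{-\lambda_i/\eta}$, and put $\kappa=s_i/\eta>0$. The first-order condition is $\partial_{\lambda_i}f_\eta=\kappa\,\partial_{s_i}f_\eta$. So $\kappa\to\nu_i/\mu_i$, and this limit is positive. The second-order condition then reads
\[
(\kappa/\eta)\,\partial_{s_i}f_\eta+O(1)\ge0 .
\]
Hence $\mu_i>0$ and $\nu_i>0$, and \eqref{eq:opt} holds. \qed

\section{Proofs of Corollaries \ref{cor:ring} and \ref{cor:dag}.}
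If the vector $\bar t$ in Section \ref{sec:final} is positive, scaling it up makes all link costs positive on $P\times\cY$.

\begin{proof}[Proof of Corollary \ref{cor:ring}]
Place the nodes of the cycle in order on a circle of length $1$, so that $\{1,3\}$ and $\{2,4\}$ are the only antipodal pairs. Let $\bar t$ equal arc length on the links of the cycle, in both directions. Give the other links the costs $2,4,8,\dots$.

Two shortest routes of one OD pair use the same set of these other links. This set determines the route up to its first visit to the cycle and after its last visit. Between those visits the route follows a shortest arc. So each OD pair has at most two shortest routes. If it has two, they differ by one of $d_{13},d_{24},d_{31},d_{42}$, where $d_{ij}$ is the incidence vector of the clockwise path from $i$ to $j$ minus that of the counterclockwise path.

The face $Q$ exposed by $\bar t$ is therefore a zonotope generated by positive multiples of these four vectors. Inspection of the clockwise links shows that their only linear relation is $d_{13}+d_{31}=d_{24}+d_{42}$. At the vertex $G$ where all ties are resolved counterclockwise, they generate the tangent cone of $Q$. This cone is three-dimensional and has four extreme rays. Section \ref{sec:final} applies with this $G$, $Q$ and $\bar t$.
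\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dag}]
Suppose that a route $\pi$ avoids a path from a merge to a split. Extend two links entering the merge backward until they meet $\pi$. Extend two links leaving the split forward until they meet $\pi$. By acyclicity, this gives four distinct detours from $\pi$, indexed by $(i,j)\in\{1,2\}^2$.

The links of $\pi$ and of one detour carry exactly two routes. These routes span an edge of $P$, with direction $d_{ij}$ given by their difference. The vector $d_{11}+d_{22}-d_{12}-d_{21}$ is a circulation supported on $\pi$, so it is zero. Hence $P$ is not simple. Adding large differences of node potentials, in topological order, makes $\bar t$ positive without changing $Q$.

Suppose now that there is no bypassed interchange. Call a node \emph{common} if it lies on every route. Every path from a merge to a split contains a common node. Otherwise, take a shortest such path without one. Every route that meets it contains all of it, so a route that misses its first node bypasses it.

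Cut the network at the common nodes into blocks in series. Along a path through one block, every inner split strictly precedes every inner merge. Consider the link leaving the last inner split, or the first link if there is no inner split. It belongs to no other path through the block. So the paths through each block are affinely independent, and $P$ is a product of simplices. Its facet functions are the shares of these paths. The logit distribution factors over the blocks, so the logit loading coincides with \eqref{eq:facet}, and Theorem \ref{thm:simple} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:trap}.}
Let $\sigma_i$ be the share of population $i$ that uses link $2$, and put $p_i=\sigma_i+\sigma_3/2$ for $i=1,2$. Then $x_2=p_1+p_2$, $x_4=1+p_1-p_2$ and $f=A(2p_1+y_1)+y_2$. The route through link $2$ has excess cost $r_i$ for population $i$, where
\[
r_1=p_1+y_1,\qquad r_2=p_2+y_2,\qquad r_3=(r_1+r_2)/2 .
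\]
The shares $\sigma_3=0$ and $\sigma_i=\max\{-y_i,0\}$ for $i=1,2$ form a Wardrop equilibrium. Hence $F(y)=A|y_1|+y_2$.

\emph{The logit gradient.} Let $\eta\le\frac1{200}$. In the logit equilibrium $\sigma_i=1/(1+e^{r_i/\eta})$. Put $\kappa_i=\sigma_i(1-\sigma_i)/\eta$ and $b=\kappa_3/4$. Then
\[
\frac{\partial y}{\partial(r_1,r_2)}=\begin{pmatrix}1+\kappa_1+b&b\\b&1+\kappa_2+b\end{pmatrix}.
\]
Let $\Gamma$ be the determinant, and put $\nu=(1+\kappa_2+b)/\Gamma$. Since $F_\eta=A(2r_1-y_1)+y_2$,
\[
\partial_1F_\eta=A(2\nu-1),\qquad \partial_2F_\eta=1-2Ab/\Gamma,\qquad 1+\kappa_1\le1/\nu\le1+\kappa_1+b .
\]
As $2b\le\Gamma$, we have $|\partial_iF_\eta|\le A$ and $\partial_2F_\eta\le1$.

Put $\bar y=\eta\ln(1/\eta)$, $Y_i=(y_i-\bar y)/\eta$ and $R_i=(r_i-\bar y)/\eta$. Then $R_3=(R_1+R_2)/2$, and
\[
\frac{\sigma_i}\eta=\frac1{\eta+e^{R_i}},\qquad \kappa_i=\frac{e^{-R_i}}{(1+\eta e^{-R_i})^2},\qquad Y_i=R_i-\frac{\sigma_i}\eta-\frac{\sigma_3}{2\eta}\quad(i=1,2),
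\]
where the first two formulas also hold for $i=3$. For $y\in\cC$ with $Y_2\ge-1$ we have $R_2\ge-1$, and three estimates follow.
\begin{enumerate}
\item[(i)] If $Y_1\ge2$, then $\kappa_1+b\le e^{-2}+e^{-1/2}/4<\frac13$. So $\partial_1F_\eta\ge A/2$.
\item[(ii)] If $Y_1\le-12$, then $R_1<-2$, since otherwise $Y_1\ge-2-e^2-e^{3/2}/2>-12$. So $\sigma_1/\eta>6$. Also $\sigma_1\le\frac12$, since otherwise $y_1=r_1-p_1<-\frac12$. Thus $\kappa_1\ge3$ and $\partial_1F_\eta\le-A/2$.
\item[(iii)] If $-14\le Y_1\le4$ and $Y_2\le0$, then $R_1\ge-3$, since otherwise $\sigma_1/\eta>18$ and $Y_1<-21$. The bound $R_i\le Y_i+e^{-R_i}+e^{-R_3}/2$ gives $R_1\le5$ and $R_2\le2$. So $-2\le R_3\le\frac72$, $b\ge\frac1{200}$ and $\Gamma\le200$. Thus $\partial_2F_\eta\le-4$.
\end{enumerate}

\emph{An invariant region.} Let $\Theta=Y_2+1-\frac18\dist(Y_1,[-13,3])$ and $\mathcal W_\eta=\{y\in\cC:\Theta\ge0\}$. The defining inequality is
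\[
y_2\ge\bar y-\eta+\tfrac18\dist\big(y_1,[\bar y-13\eta,\ \bar y+3\eta]\big).
\]
The right side lies in $(0,\frac1{10})$. With $\lambda=\ln(1/\eta)-1>4$, its rate of increase in $\eta$ is at least $\lambda-1-(\lambda+13)/8>0$. So $\mathcal W_\eta$ contains $y^0$, lies in $\{y_2>0\}$, and grows as $\eta$ decreases. It remains to show that one step with parameter $\eta$ preserves $\mathcal W_\eta$.

Before projection, a step of size $\beta$ changes each $Y_i$ by at most $\frac12$. By (i) and (ii), $\dist(Y_1,[-13,3])$ does not increase, and $y_1$ stays in $[-\frac12,\frac12]$. There are three cases.
\begin{itemize}
\item If $\Theta\ge\frac12$, then $\Theta$ stays nonnegative.
\item If $\Theta<\frac12$ and $Y_1\in[-14,4]$, then $Y_2<0$, and $Y_2$ increases by (iii).
\item If $Y_1\notin[-14,4]$, the distance falls by at least $(A/2-1)\beta/\eta$, while $Y_2$ falls by at most $2\beta/\eta$. So $\Theta$ increases.
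\end{itemize}
The projection can then only reset $y_2$ to $\frac12$, which also gives a point of $\mathcal W_\eta$. \qed

\end{document}
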